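\documentclass[11pt]{article}
\usepackage{amssymb,amsmath,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\av}[1]{\langle c\rangle_{#1}}

\title{The Range of Volatility Effects in a Class of Stationary Singular Stochastic Control Problems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study how volatility affects the optimal long run average cost of a linear diffusion under two-sided singular control. We impose the unimodality conditions of Alvarez (2018), but not convexity of the value. Let the volatility be $\sqrt{\tau}\sigma(x)$, where $dx/\sigma^2(x)$ has infinite mass on both half-lines. We prove that the optimal cost is the average of the running cost, with respect to this measure, over an interval which grows with $\tau$. Conversely, if the running cost is locally Lipschitz, then every continuously growing family of intervals is realized by some drift, up to an arbitrarily small error and a reparametrization of $\tau$. Sharp lower bounds follow. For example, with quadratic costs an increase in a constant volatility can lower the optimal cost by any fraction below $3/4$, but never by more than $3/4$. The continuation region can contract by any factor. We also find the sharp bound for non-proportional increases. When only downward control is available and the volatility is small, we show that the response can be arbitrary at any finite set of levels, even for quadratic costs.
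\end{abstract}

\noindent{\bf Keywords:} ergodic singular control, comparative statics, volatility, variation diminishing property.\\

\noindent{\bf JEL Subject Classification:} C61, D81.\\

\noindent{\bf AMS Subject Classification:} 93E20, 60J60, 49K40.

\section{Introduction}

Models of cash management, harvesting and costly reversible investment typically predict that higher volatility harms the decision maker and widens the region in which no action is taken. For the long run average criterion, Alvarez \cite{Al} solves the two-sided singular control problem of a linear diffusion under unimodality conditions which require neither symmetry nor convexity. His proof of the usual prediction \cite[Lemma 2.6]{Al}, however, needs the additional assumption that the value is convex. This leaves open how much of the prediction holds in the whole class of problems which he solves.

The purpose of this study is to answer that question. We multiply the volatility $\sigma(x)$ by $\sqrt\tau$ and denote the optimal cost by $\lambda(\tau)$. Under the conditions of \cite{Al}, and provided that $\int dx/\sigma^2(x)$ diverges at $\pm\infty$, we prove that there are compact intervals $J_\tau$, growing with $\tau$, such that
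\[
\lambda(\tau)=\int_{J_\tau}\frac{c(x)}{\sigma^2(x)}\,dx\Big/\int_{J_\tau}\frac{dx}{\sigma^2(x)},
\]
where $c$ is the running cost. The drift and the prices of control enter this formula only through the intervals. For locally Lipschitz $c$ we also prove a converse. Together the two results identify, for every $n$, the closure of the set of vectors $(\lambda(\tau_1),\dots,\lambda(\tau_n))$ obtained by varying the drift and the levels $\tau_1<\dots<\tau_n$.

It follows that the usual prediction fails for every such running cost, convex or not, and we can say exactly by how much. For quadratic costs and constant volatility the best lower bound on the ratio of the new cost to the old one is $1/4$, and for $k$ non-overlapping increases the best bound on the product of the ratios is $\frac13(\frac34)^k$. No such bound holds for the length of the continuation region. We then examine two of the hypotheses. If the variance rises by a state-dependent factor of at most $K$, the best bound on the cost ratio becomes $1/K$, even for quadratic costs. In the single boundary problem of \cite{Al}, where only one unimodality condition is imposed, the costs at finitely many small volatility levels can be prescribed freely, up to any given error.

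The ergodic singular control of Brownian motion goes back to \cite{Kar}, and \cite{JaZe} treats general linear diffusions. Among the studies following \cite{Al}, \cite{ChMoOl} shows that its reflection policy is optimal among all admissible controls. \cite{KuXiYiZh} solves a related reward problem by the vanishing discount method, and \cite{Sa} gives necessary and sufficient conditions for the optimality of a barrier in a one-sided problem. These studies concern the form of the optimal policy. The effect of volatility is analyzed for discounted two-sided control in \cite{Ma}, and \cite{Fe} proves that in a mean-reverting model higher volatility lowers the reward and raises the barrier. To our knowledge, earlier work gives sufficient conditions for a monotone response and does not describe the possible non-monotone ones.

Our proofs use several ideas from other fields. We decompose the stationary density into its level sets, as in Khinchine's representation of unimodal laws as mixtures of uniform laws. The constant $1/4$ has a counterpart in that theory: the inequality of Johnson and Rogers \cite{JoRo} implies that $\mathbb{E}X^2\ge M^2/4$ if $X$ is unimodal with mode $M$. In our setting the stationary law need not be unimodal, control is costly, and the boundaries move with the volatility. We also need a form of the variation diminishing property of the Laplace transform (cf.\ \cite{Ka}) which follows several levels at once. We obtain it by corner cutting, a technique from the theory of B\'ezier curves (cf.\ \cite{GoMi}). Finally, our constructions are related to the potentials of \cite{EnRu}, in which different wells dominate at different temperatures.

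Section 2 contains the results on the two boundary problem, and Section 3 works them out for particular costs. Section 4 deals with a single boundary, and Section 5 concludes.

\section{The Control Problem and Its Dependence on Volatility}

For $\tau>0$ consider the controlled diffusion
\[
dX_t=\mu(X_t)dt+\sqrt{\tau}\,\sigma(X_t)dW_t+dU_t-dD_t,
\]
where the nondecreasing controls $U$ and $D$ are chosen to minimize
\[
\limsup_{T\to\infty}\frac1T\,\mathbb{E}_x\int_0^T\big(c(X_t)dt+q_u\,dU_t+q_d\,dD_t\big).
\]
The prices $q_u,q_d$ are positive, and we write $Q=q_u+q_d$. The function $\sigma$ is continuous and positive. We assume that the measure
\[
\nu(dx)=\frac{2\,dx}{\sigma^2(x)}
\]
has infinite mass on both half-lines, as it does when $\sigma$ is bounded. The cost $c$ is continuous and satisfies $c\ge c(0)\ge0$. It is strictly monotone near $-\infty$ and near $+\infty$, and it tends to $\infty$ at both ends.

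Put $\pi_1=c+q_d\mu$ and $\pi_2=c-q_u\mu$. We denote by $\M$ the set of continuous drifts which satisfy the conditions of \cite{Al}:
\begin{itemize}
\item[(i)] for $i=1,2$, the function $\pi_i$ is strictly decreasing to the left of a point $\hat x_i$ and strictly increasing to the right of it;
\item[(ii)] $\pi_1(x)\to\infty$ as $x\to\infty$, and $\pi_2(x)\to\infty$ as $x\to-\infty$.
\end{itemize}
Since $Qc=q_u\pi_1+q_d\pi_2$, our assumptions on $c$ near $\pm\infty$ are necessary for $\M$ to be nonempty.

Fix $\mu\in\M$ and define the potential $V(x)=-\int^x\mu\,d\nu$, so that the scale density is $e^{V/\tau}$. We quote the following facts from \cite[Lemma 2.1, Theorems 2.3 and 2.5]{Al}. Reflection at $a<b$ has the long run average cost
\begin{equation}\label{C}
C_\tau(a,b)=\frac{\int_a^b c\,e^{-V/\tau}d\nu+\tau q_ue^{-V(a)/\tau}+\tau q_de^{-V(b)/\tau}}{\int_a^be^{-V/\tau}d\nu}.
\end{equation}
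Exactly one pair $a^*<b^*$ satisfies
\begin{equation}\label{foc}
C_\tau(a^*,b^*)=\pi_2(a^*)=\pi_1(b^*).
\end{equation}
This pair minimizes $C_\tau$, and $a^*<\hat x_2$, $b^*>\hat x_1$. We denote the minimum by $\lambda(\tau)>0$ and call $(a^*,b^*)$ the continuation region. The marginal value $w\in C^1(\R)$ equals $-q_u$ on $(-\infty,a^*]$ and $q_d$ on $[b^*,\infty)$, and it satisfies
\begin{equation}\label{w}
\tfrac12\tau\sigma^2w'+\mu w+c=\lambda(\tau),\qquad -q_u\le w\le q_d\qquad\text{on }[a^*,b^*].
\end{equation}
If $\mu$ and $\sigma$ are locally Lipschitz and $c$ grows at least linearly, then $\lambda(\tau)$ is also the optimal cost among all admissible controls \cite[Theorem 2.10]{ChMoOl}. Our proofs do not use this fact.

For a bounded interval $J$ let
\[
\av{J}=\frac{1}{\nu(J)}\int_Jc\,d\nu,\qquad\text{with }\av{\{x\}}=c(x).
\]
We identify a compact interval, possibly a single point, with its pair of endpoints. Then $J\mapsto\av{J}$ is continuous, and
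\begin{equation}\label{proper}
\{J:\av{J}\le y\}\ \text{is compact for every }y\geq 0.
\end{equation}
Indeed, suppose that $c>2y$ outside $[-R,R]$. An interval which reaches sufficiently far from the origin either misses $[-R,R]$ or has at least half of its mass outside it. In both cases its average exceeds $y$.

Our starting point is that the optimal boundaries depend on $\tau$ only through the cost. Let $Y$ be the half-line of those $y$ for which $y\ge\lambda(\tau)$ for some $\tau$. For $y\in Y$ define $a(y)<\hat x_2$ and $b(y)>\hat x_1$ by
\[
\pi_2(a(y))=\pi_1(b(y))=y.
\]
Then $a$ is strictly decreasing, $b$ is strictly increasing, and $a(y)<b(y)$. The continuation region is $(a(y),b(y))$ with $y=\lambda(\tau)$. For $h\in\R$ and $y\in Y$ put
\begin{align*}
O(h,y)&=\{x\in(a(y),b(y)):V(x)<h\},\\
P(h,y)&=\int_{O(h,y)}(c-y)\,d\nu+q_u\big(h-V(a(y))\big)^++q_d\big(h-V(b(y))\big)^+.
\end{align*}
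The function $P$ does not involve $\tau$, and it determines the optimal cost at every volatility level.

\begin{lemma}\label{laplace}
The function $P(h,y)$ is nonincreasing in $y\in Y$, and $\int_\R e^{-h/\tau}P(h,y)\,dh$ has the same sign as $\lambda(\tau)-y$.
\end{lemma}

\begin{proof}
The function $(h-V)^+$ is locally Lipschitz, and $d(h-V)^+=\mathbf 1_{\{V<h\}}\mu\,d\nu$. Hence, for $y'<y$,
\begin{align*}
P(h,y)-P(h,y')={}&-(y-y')\,\nu(O(h,y'))\\
&+\int_{a(y)}^{a(y')}\mathbf 1_{\{V<h\}}(\pi_2-y)\,d\nu+\int_{b(y')}^{b(y)}\mathbf 1_{\{V<h\}}(\pi_1-y)\,d\nu .
\end{align*}
All three terms are nonpositive, and the first is negative for large $h$. The integral in the statement is therefore strictly decreasing in $y$. By Fubini's theorem and \eqref{C} it equals
\[
\tau\big(C_\tau(a(y),b(y))-y\big)\int_{a(y)}^{b(y)}e^{-V/\tau}d\nu,
\]
which vanishes at $y=\lambda(\tau)$.
\end{proof}

We next show that every oscillation of $\lambda$ is already present in $P$. A \emph{zigzag} consists of levels $y_1,\dots,y_k\in Y$ and alternating signs $\omega_1,\dots,\omega_k\in\{-1,1\}$ such that $y_j\ge y_{j'}$ whenever $\omega_j=1$ and $|j-j'|=1$.

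\begin{lemma}\label{zigzag}
Let a zigzag be given, and assume that $\tau_1<\dots<\tau_k$ satisfy $\omega_j(\lambda(\tau_j)-y_j)>0$ for all $j$. Then there are $h_1<\dots<h_k$ such that $\omega_jP(h_j,y_j)>0$ for all $j$.
\end{lemma}

\begin{proof}
Say that a finite list of nonincreasing functions on $Y$ \emph{follows} the zigzag if it has a sublist $g_1,\dots,g_k$, in this order, with $\omega_jg_j(y_j)>0$ for all $j$. Consider two operations on lists. The first deletes an entry. The second inserts $\alpha f+\beta\tilde f$, with $\alpha,\beta\ge0$, between two neighboring entries $f$ and $\tilde f$.

We claim that if a list follows the zigzag after an operation, then it did so before. This is clear unless the sublist uses an inserted entry, say as $g_j$. In that case one of its two neighbors, say $f$, satisfies $\omega_jf(y_j)>0$. Since $f$ is nonincreasing, the definition of a zigzag gives $\omega_jf(y_{j\pm1})>0$. On the other hand $\omega_jg_{j\pm1}(y_{j\pm1})<0$. Thus $f$ is neither $g_{j-1}$ nor $g_{j+1}$. As it is adjacent to $g_j$, it can replace $g_j$ in the sublist. This proves the claim.

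Choose $h_0$ so that $P(h,y_j)=0$ for all $h\le h_0$ and all $j$. Each function $P(\cdot,y_j)$ has locally bounded variation and is affine for large $h$. The integrals of Lemma \ref{laplace} are therefore limits of finite Riemann sums. Consequently there are $\delta>0$ and $M\ge1$ such that the polynomial
\[
p(z)=\sum_{i=0}^Mf_iz^i,\qquad f_i=P(h_0+i\delta,\cdot),
\]
whose values are functions on $Y$, satisfies $\omega_j\,p(z_j)(y_j)>0$ at $z_j=e^{-\delta/\tau_j}$. Here $0<z_1<\dots<z_k$. The list $(p(z_1),\dots,p(z_k))$ follows the zigzag, so it suffices to derive it from $(f_0,\dots,f_M)$ by our operations.

For $s>0$, Horner's scheme turns the coefficient list of $p$ into that of $p(s+\cdot)$. For $m=0,\dots,M-1$ in turn, it replaces $f_i$ by $f_i+sf_{i+1}$ for $i=M-1,\dots,m$. Each replacement is an insertion followed by a deletion. Applying the scheme with $s=z_1$ gives a list whose first entry is $p(z_1)$. We duplicate this entry, keep the first copy fixed, and apply the scheme with $s=z_2-z_1$ to the remaining entries. The second entry is now $p(z_2)$. Continuing in this way, and deleting the surplus entries at the end, we obtain $(p(z_1),\dots,p(z_k))$.
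\end{proof}

The open set $O(h,y)$ may have many components, since (i) does not force $V$ to have a single well. For an interval $I=(l,r)$ define
\[
A(I;h,y)=\int_I(c-y)\,d\nu+q_u(h-V(l))+q_d(h-V(r)).
\]
Because $V(l)-V(r)=\int_I\mu\,d\nu$, we also have
\begin{equation}\label{A}
\begin{split}
A(I;h,y)&=\int_I(\pi_1-y)\,d\nu+Q(h-V(l))\\
&=\int_I(\pi_2-y)\,d\nu+Q(h-V(r)).
\end{split}
\end{equation}
At an endpoint of a component of $O(h,y)$ we have $V\le h$, with equality unless the endpoint is $a(y)$ or $b(y)$. Hence
\begin{equation}\label{sum}
P(h,y)=\sum_IA(I;h,y),
\end{equation}
where the sum runs over the components of $O(h,y)$ and converges absolutely. The next lemma is the main step: condition (i) forces components of opposite sign to be nested.

\begin{lemma}\label{nest}
Let $y'\le y$ belong to $Y$. Let $I=(l,r)$ be a component of $O(h,y)$ with $A(I;h,y)>0$, and let $I'=(l',r')$ be a component of $O(h',y')$ with $A(I';h',y')<0$. Then $\av{I'}<y'$, and one of the following holds:
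\begin{itemize}
\item[(A)] $h<h'$, $I\subset I'$, $V(l)=V(r)=h$ and $\av{I}>y$;
\item[(B)] $h>h'$ and $I'\subset I$.
\end{itemize}
\end{lemma}

\begin{proof}
The boundary terms in all three expressions for $A(I';h',y')$ are nonnegative. Thus the averages of $c$, $\pi_1$ and $\pi_2$ over $I'$ are less than $y'$. In particular $I'$ contains a point where $\pi_1<y$ and a point where $\pi_2<y$. By (i),
\begin{equation}\label{sides}
\pi_1\le y\ \text{ on }[r',b(y)],\qquad \pi_2\le y\ \text{ on }[a(y),l'].
\end{equation}

Assume that $l>l'$. Then $l>a(y)$, so $V(l)=h$, and \eqref{A} gives $\int_I(\pi_1-y)\,d\nu>0$. Hence $\pi_1>y$ at some point of $I$. This point is below $b(y)$, so it is below $\hat x_1$, and therefore $\pi_1>y$ on $[l',l]$. If we had $r\ge r'$, then \eqref{sides} would give
\[
\int_{l'}^{r'}(\pi_1-y)\,d\nu=\Big(\int_{l'}^{l}+\int_l^r-\int_{r'}^{r}\Big)(\pi_1-y)\,d\nu>0,
\]
although the average of $\pi_1$ over $I'$ is less than $y$. Thus $l>l'$ implies $r<r'$. The mirror image of this argument, with $\pi_2$ in place of $\pi_1$, shows that $r<r'$ implies $l>l'$. Two cases remain.

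In the first case $l'<l<r<r'$. Then $V(l)=V(r)=h$, so $A(I;h,y)>0$ means that $\av{I}>y$. Since $l\in I'$, we have $h=V(l)<h'$. This is (A).

In the second case $I'\subset I$. By \eqref{sides} and $y\ge y'$,
\begin{align*}
0<A(I;h,y)&=A(I';h,y)+\int_l^{l'}(\pi_2-y)\,d\nu+\int_{r'}^r(\pi_1-y)\,d\nu\\
&\le A(I';h',y')+Q(h-h').
\end{align*}
Hence $h>h'$, which is (B).
\end{proof}

We are now ready to prove our first main result.

\begin{theorem}\label{rep}
For every $\mu\in\M$ there are compact intervals $J_\tau$, $\tau>0$, such that $J_\tau\subset J_{\hat\tau}$ whenever $\tau<\hat\tau$, and
\[
\lambda(\tau)=\av{J_\tau}\qquad\text{for all }\tau>0.
\]
\end{theorem}

\begin{proof}
We first treat finitely many levels $\tau_1<\dots<\tau_n$ and write $\lambda_i=\lambda(\tau_i)$. Equal consecutive values can share an interval, so we may assume that $\lambda_i\ne\lambda_{i+1}$. If $n=1$, we take a point where $c=\lambda_1$, which exists because $\lambda_1\ge c(0)$.

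Let $n\ge2$, and let $1=i_1<\dots<i_k=n$ be the local extrema of the sequence $(\lambda_i)$, including its two ends. Put $\omega_j=1$ at the maxima and $\omega_j=-1$ at the minima. For small $\eta>0$, the levels $y_j=\lambda_{i_j}-\omega_j\eta$ form a zigzag. By Lemma \ref{zigzag} and \eqref{sum} there are $h_1<\dots<h_k$ and components $I_j$ of $O(h_j,y_j)$ with $\omega_jA(I_j;h_j,y_j)>0$. We apply Lemma \ref{nest} to each consecutive pair. It shows that $I_1\subset\dots\subset I_k$, and that $\omega_j(\av{I_j}-y_j)>0$ except possibly when $j=k$ and $\omega_k=1$.

All these intervals lie in $[a(\max_i\lambda_i),b(\max_i\lambda_i)]$. Letting $\eta\to0$ along a subsequence, we obtain compact intervals $K_1\subset\dots\subset K_k$ with
\begin{equation}\label{turn}
\omega_j(\av{K_j}-\lambda_{i_j})\ge0.
\end{equation}
In the exceptional case we enlarge $K_k$ until \eqref{turn} holds, which is possible by \eqref{proper}.

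Now move the endpoints linearly from $K_j$ to $K_{j+1}$. The interval grows and its average changes continuously. By \eqref{turn}, the average takes each of the monotone values $\lambda_{i_j},\lambda_{i_j+1},\dots,\lambda_{i_{j+1}}$, and it first reaches them in this order. We assign the corresponding intervals to the indices $i_j\le i<i_{j+1}$, and on the last segment also to $i=n$. This gives nested intervals with the averages $\lambda_1,\dots,\lambda_n$.

Finally, the product over $\tau>0$ of the sets $\{J:\av{J}=\lambda(\tau)\}$ is compact by \eqref{proper} and Tychonoff's theorem. Each constraint $J_\tau\subset J_{\hat\tau}$ defines a closed subset of it, and we have shown that any finitely many constraints can be met together. Hence all of them can.
\end{proof}

Theorem \ref{rep} says that one form of monotonicity holds without convexity. The intervals $J_\tau$ always expand, whether or not the continuation region does. Our second main result shows that every continuously expanding family arises approximately, and that mean-reverting drifts suffice.

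\begin{theorem}\label{conv}
Assume that $c$ is locally Lipschitz. Let $J_s=[l(s),r(s)]$, $0\le s\le1$, where $l$ is continuous and nonincreasing and $r$ is continuous and nondecreasing. For every $\varepsilon>0$ there are $N>0$ and a bounded, Lipschitz and nonincreasing drift $\mu\in\M$ such that
\[
\big|\lambda(e^{N(1+s)})-\av{J_s}\big|<\varepsilon\qquad\text{for all }s\in[0,1].
\]
\end{theorem}

\begin{proof}
By uniform approximation we may assume that $l$ and $r$ are piecewise linear and strictly monotone, and that $l(0)<r(0)$. Choose $R$ so that $J_1\subset(-R,R)$ and $c$ is strictly monotone on $(-\infty,-R]$ and on $[R,\infty)$. Let $g$ be the continuous function which satisfies
\[
g(l(s))=-1-s,\qquad g(r(s))=1+s,\qquad g(\pm x)=\pm3\ \text{ for }x\ge R,
\]
and which is affine on the three remaining intervals. Put
\[
\mu_N(x)=-\sinh(Ng(x)).
\]
On $[-R,R]$ the slope of $g$ is at least some $\gamma>0$, so the slope of $\mu_N$ is at most $-N\gamma$. For large $N$ it follows that $\pi_1$ is strictly decreasing and $\pi_2$ is strictly increasing on $[-R,R]$. The drift is constant on each of the two remaining half-lines. Hence $\mu_N\in\M$, with $\hat x_1=R$ and $\hat x_2=-R$.

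Normalize the potential $V_N$ to vanish at the zero $x_0$ of $g$. Then $V_N\ge0$, and $N^{-1}\log V_N(x)\to|g(x)|$ for $x\ne x_0$. Since $a^*<-R$ and $b^*>R$, formula \eqref{C} gives
\begin{equation}\label{sandwich}
\frac{\int_{-R}^Rc\,e^{-V_N/\tau}d\nu}{\int_\R e^{-V_N/\tau}d\nu}\le\lambda(\tau)\le C_\tau(-R,R).
\end{equation}
Let $s_N\to s$ in $[0,1]$ and put $\tau_N=e^{N(1+s_N)}$. Then $e^{-V_N/\tau_N}$ is bounded by $1$ and converges to the indicator of $J_s$, except possibly at its two endpoints. Moreover $V_N(\pm R)/\tau_N\ge e^{N/2}$ for large $N$, so
\[
B_N:=\tau_N\big(e^{-V_N(-R)/\tau_N}+e^{-V_N(R)/\tau_N}\big)\to0 .
\]
Since $|\mu_N|=\sinh(3N)$ outside $[-R,R]$, we also have
\[
\int_{|x|>R}e^{-V_N/\tau_N}d\nu\le \frac{B_N}{\sinh(3N)}\to0.
\]
By dominated convergence, both bounds in \eqref{sandwich} at $\tau=\tau_N$ tend to $\av{J_s}$. The sequence $s_N$ was arbitrary and $s\mapsto\av{J_s}$ is continuous, so the convergence is uniform in $s$.
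\end{proof}

\begin{remark}
The volatility levels in Theorem \ref{conv} are chosen by the construction, and they are large. Replacing $(\mu,\tau,q_u,q_d)$ by $(\eta\mu,\eta\tau,q_u/\eta,q_d/\eta)$ changes neither $\pi_1,\pi_2$ nor the cost \eqref{C}. The same effects therefore occur at low volatility when control is expensive.
\end{remark}

The two theorems together determine which responses to volatility are possible.

\begin{corollary}\label{range}
Assume that $c$ is locally Lipschitz.

\noindent(A) For every $n\ge1$, the closure of
\[
\{(\lambda(\tau_1),\dots,\lambda(\tau_n)):\mu\in\M,\ 0<\tau_1<\dots<\tau_n\}
\]
is the set of vectors $(\av{J_1},\dots,\av{J_n})$, where $J_1\subset\dots\subset J_n$ are compact intervals. It does not depend on $q_u,q_d$, and it is unchanged if only bounded, Lipschitz and nonincreasing drifts are allowed.

\noindent(B) We have
\begin{equation}\label{kappa}
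\inf_{\mu\in\M,\ \tau<\hat\tau}\frac{\lambda(\hat\tau)}{\lambda(\tau)}=\kappa:=\inf_J\frac{\av{J}}{\max_Jc},
\end{equation}
where $J$ runs over the compact intervals with $\max_Jc>0$. Moreover $\kappa<1$.
\end{corollary}

\begin{proof}
(A) The set of vectors of averages is closed by \eqref{proper}, so Theorem \ref{rep} gives one inclusion. For the other, join $J_1,\dots,J_n$ by a continuously growing family and apply Theorem \ref{conv}.

(B) If $J_1\subset J_2$, then $\av{J_1}\le\max_{J_2}c$, with equality when $J_1$ is a point at which $c$ attains its maximum over $J_2$. Hence \eqref{kappa} follows from (A). Since $c$ is not constant, $\kappa<1$.
\end{proof}

Thus no locally Lipschitz running cost makes the conclusion of \cite[Lemma 2.6]{Al} valid for all drifts in $\M$. The mechanism is as follows. At low volatility the drift holds the state near an expensive equilibrium. If mean reversion is much weaker on the cheap side of that equilibrium, additional noise moves the state mainly in that direction. Formula \eqref{kappa} shows that no other mechanism, including the adjustment of the boundaries, can produce a larger saving.

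Whenever the cost falls, the continuation region contracts from both sides. In contrast with the cost, it can do so without limit.

\begin{corollary}\label{collapse}
Assume that $c$ is locally Lipschitz. There are $\tau_1<\tau_2$ and $a<b$ with the following property. For every $L>0$ there is a locally Lipschitz, nonincreasing drift in $\M$ whose continuation region contains $[-L,L]$ at the level $\tau_1$ and equals $(a,b)$ at the level $\tau_2$.
\end{corollary}

\begin{proof}
Apply the proof of Theorem \ref{conv} to a family with $\av{J_0}>\av{J_1}$, and put $\tau_1=e^N$ and $\tau_2=e^{2N}$. Let $y_1$ be the left-hand side of \eqref{sandwich} at $\tau_1$, and let $y_2=\lambda(\tau_2)$. Fix $N$ so large that $y_1>y_2$, and let $a<-R$ and $b>R$ be the optimal boundaries at $\tau_2$. For $0<\eta<1$ define
\[
\mu(x)=\begin{cases}
\mu_N(x)+(1-\eta)(c(x)-c(a))/q_u,&x<a,\\
\mu_N(x),&a\le x\le b,\\
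\mu_N(x)-(1-\eta)(c(x)-c(b))/q_d,&x>b.
\end{cases}
\]
This drift is nonincreasing. On $(b,\infty)$ we have $\pi_1=y_2+\eta(c-c(b))$, and $\pi_2$ is strictly increasing. On $(-\infty,a)$ we have $\pi_2=y_2+\eta(c-c(a))$, and $\pi_1$ is strictly decreasing. Hence $\mu\in\M$, with the same $\hat x_1,\hat x_2$.

The pair $(a,b)$ still satisfies \eqref{foc} at $\tau_2$, so it remains optimal there. The new potential equals $V_N$ on $[a,b]$ and is at least $V_N$ elsewhere. As in \eqref{sandwich}, the new optimal cost at $\tau_1$ is therefore at least $y_1$. By \eqref{foc}, the optimal boundaries at $\tau_1$ lie on either side of $[a,b]$, and $c\ge(y_1-y_2)/\eta$ at both of them. They tend to $-\infty$ and $\infty$ as $\eta\to0$.
\end{proof}

So far the volatility has been raised by the same factor in every state. The convex case treated in \cite{Al} also allows state-dependent increases. For these the sharp bound takes a different form.

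\begin{theorem}\label{nonprop}
Let $K>1$, and let $\hat\sigma>0$ be continuous with $\sigma^2\le\hat\sigma^2\le K\sigma^2$. For $\mu\in\M$ denote by $\lambda$ and $\hat\lambda$ the optimal costs for the volatilities $\sigma$ and $\hat\sigma$. Then
\[
\hat\lambda\ge\lambda/K.
\]
If $c$ is locally Lipschitz and $c(0)=0$, then the infimum of $\hat\lambda/\lambda$ over all such $\mu,\sigma,\hat\sigma$ equals $1/K$.
\end{theorem}

\begin{proof}
Let $w$ be the marginal value for $\sigma$ and $\tau=1$. We first show that
\begin{equation}\label{semi}
\tfrac12\sigma^2w'\ge-c\quad\text{on }\R.
\end{equation}
Outside $(a^*,b^*)$ we have $w'=0$. Inside, \eqref{w} shows that the claim is equivalent to $\mu w\le\lambda$. Suppose that $\mu(x)w(x)>\lambda$ for some $x\in(a^*,b^*)$. Reflecting the state space if necessary, we may assume that both factors are positive. Then $w'(x)<0$. Also $\pi_1(x)\ge q_d\mu(x)>\lambda=\pi_1(b^*)$, so $x<\hat x_1$.

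Let $z$ be the last zero of $w'$ in $[a^*,x)$. Then $w(z)>w(x)>0$, and
\[
\mu(z)w(z)=\lambda-c(z)\le\lambda<\mu(x)w(z).
\]
Thus $\mu(z)<\mu(x)$. Since $\pi_1(z)>\pi_1(x)$, we reach the contradiction
\begin{align*}
\lambda=\pi_1(z)-(q_d-w(z))\mu(z)&>\pi_1(x)-(q_d-w(z))\mu(x)\\
&=c(x)+\mu(x)w(z)>\lambda .
\end{align*}
This proves \eqref{semi}.

By \eqref{w} and (i), $\frac12\sigma^2w'+\mu w+c\ge\lambda$ on $\R$. Put $\theta=\hat\sigma^2/\sigma^2\in[1,K]$ and $u=w/K$. Then \eqref{semi} yields
\[
\tfrac12\hat\sigma^2u'+\mu u\ge\frac{\lambda-c-(\theta-1)c}{K}\ge\frac\lambda K-c.
\]
If $\hat\nu$ and $\hat V$ are the measure and the potential associated with $\hat\sigma$, this says that $d(ue^{-\hat V})\ge(\lambda/K-c)e^{-\hat V}d\hat\nu$. We integrate over $(a,b)$ and use $-q_u\le u\le q_d$. By \eqref{C}, every reflection policy costs at least $\lambda/K$ under $\hat\sigma$.

For the last assertion, choose $J=[-R_0,R_0]$ with $\int_Jc\,dx>0$, and let $\delta>0$ be small. Define $\sigma$ by $2/\sigma^2=1+\varphi$, where $\varphi\ge0$ is continuous, vanishes outside $[-\delta,\delta]$ and has integral $\delta^{-1/2}$. Put $\hat\sigma^2=\theta\sigma^2$, where $\theta:\R\to[1,K]$ is continuous, equals $1$ on $[-\delta,\delta]$ and equals $K$ outside $[-2\delta,2\delta]$. We have $\int c\varphi\,dx=O(\delta^{1/2})$. As $\delta\to0$, the averages of $c$ over $J$ with respect to $\nu$ and $\hat\nu$ are therefore asymptotic to
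\[
\delta^{1/2}\int_Jc\,dx\qquad\text{and}\qquad \frac{\delta^{1/2}}{K}\int_Jc\,dx .
\]
Fix $\delta$ and apply the proof of Theorem \ref{conv} to the constant family $J_s=J$. One function $g$, and hence one drift $\mu_N$, serves for both measures. For the volatilities $e^{N/2}\sigma$ and $e^{N/2}\hat\sigma$, the optimal costs can thus be made arbitrarily close to the two averages.
\end{proof}

\section{Illustrations}

\subsection{Example A: Power Costs and Piecewise Linear Costs}

Let $\sigma$ be constant and $c(x)=|x|^p$ with $p\ge1$. If an interval does not contain $0$, extending it to $0$ lowers the average of $c$ and leaves the maximum unchanged. By scaling and symmetry it is therefore enough to consider $J=[-u,1]$ with $0\le u\le1$ in \eqref{kappa}. We obtain
\[
\kappa=\min_{0\le u\le1}\frac{1+u^{p+1}}{(p+1)(1+u)}.
\]
For $p=2$ the minimum is attained at $u=1/2$. Hence, for quadratic costs,
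\[
\lambda(\hat\tau)\ge\tfrac14\lambda(\tau)\qquad\text{for all }\mu\in\M\text{ and }\tau<\hat\tau,
\]
and the constant cannot be improved.

Consider next the cost $c(x)=\max(-k_1x,k_2x)$, with $k_1,k_2>0$, which is used in the examples of \cite{Al}. Suppose that $J$ contains $0$ and that $c$ takes the values $1$ and $u\le1$ at its endpoints. Then
\[
\av{J}=\frac{1+\rho u^2}{2(1+\rho u)},
\]
where $\rho$ is $k_2/k_1$ or $k_1/k_2$ according to the side on which the maximum lies. Minimizing over $u$ and over the side gives
\[
\kappa=\frac{1}{1+\sqrt{1+\max(k_1/k_2,\,k_2/k_1)}}.
\]
In the symmetric case $\kappa=\sqrt2-1$. The more asymmetric the cost is, the larger the possible saving becomes.

\subsection{Example B: Repeated Reversals}

Let $\sigma$ be constant and $c(x)=x^2$. The response to volatility can then change direction any number of times. Given a permutation $p$ of $\{1,\dots,n\}$ and a small $\eta>0$, the intervals
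\[
J_i=[\,1-\eta ni,\ 1+\eta(ni+p(i))\,]
\]
are increasing, and $\av{J_i}=1+\eta p(i)+O(\eta^2)$. By Corollary \ref{range}, the optimal costs at $n$ increasing volatility levels can be ranked in any of the $n!$ possible orders. The same holds for the continuation regions, ordered by inclusion.

Large savings, however, cannot be repeated. For all $\mu\in\M$ and $\tau_1<\dots<\tau_{2k}$ we have the sharp inequality
\begin{equation}\label{product}
\prod_{j=1}^k\frac{\lambda(\tau_{2j})}{\lambda(\tau_{2j-1})}\ge\frac13\Big(\frac34\Big)^k,
\end{equation}
whereas Example A alone gives only $4^{-k}$.

To prove it, write the endpoints of an interval $J\ne\{0\}$ as $x$ and $tx$ with $|t|\le1$. Then $\av{J}=\phi(t)\max_Jc$, where $\phi(t)=(1+t+t^2)/3$. Put $\psi(J)=\phi(t^+)\in[1/3,1]$. Since $t^+$ is the ratio of the smallest to the largest absolute value on $J$, the quantity $\psi(J)$ does not increase when $J$ grows. Since $1/4\le\phi\le1/3$ on $[-1,0]$, we also have
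\[
\tfrac34\,\psi(J)\max_Jc\le\av{J}\le\psi(J)\max_Jc.
\]
By Theorem \ref{rep}, the $j$th factor in \eqref{product} is at least $\frac34\psi(J_{\tau_{2j}})/\psi(J_{\tau_{2j-1}})$. The product of these ratios of $\psi$ is at least $\psi(J_{\tau_{2k}})/\psi(J_{\tau_1})\ge1/3$, which proves \eqref{product}. For sharpness, apply Corollary \ref{range} to $J_1=\{1\}$, $J_2=[-1/2,1]$ and
\[
J_{2j+1}=[-L^{j-1}/2,\,L^j],\qquad J_{2j+2}=[-L^j/2,\,L^j],\qquad 1\le j<k,
\]
and let $L\to\infty$.

\subsection{Example C: Symmetric Problems}

Our lemmas also give a positive result. Let $c$ and $\sigma$ be even, let $\mu\in\M$ be odd, and let $q_u=q_d$, as in \cite[Section 3.3]{Al}. Assume also that $c$ is nondecreasing on $[0,\infty)$. Then $\lambda(\tau)$ is nondecreasing, so a proportional increase in volatility never contracts the continuation region. No convexity of the value is needed.

Suppose, to the contrary, that $\lambda(\tau_1)>y>\lambda(\tau_2)$ with $\tau_1<\tau_2$. Lemma \ref{zigzag} and \eqref{sum} produce intervals $I=(l,r)\subset I'$ as in case (A) of Lemma \ref{nest}, with $\av{I}>y>\av{I'}$. By \eqref{A} there is an $x\in I$ with $\pi_1(x)>y$, and so $x<\hat x_1$.

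If $l\ge0$, then $q_d\mu=\pi_1-c$ is strictly decreasing on $[0,x]$ and vanishes at $0$. Thus $V$ increases on $[l,x]$, which contradicts $V(x)<h=V(l)$. Hence $l<0$, and by symmetry $r>0$. Both $I$ and $I'$ are therefore components containing $0$ of symmetric sets, so they are symmetric. This gives $\av{I}\le\av{I'}$, a contradiction.

\section{Volatility and Reflection at a Single Boundary}

When only the downward control $D$ is available, \cite[Section 4]{Al} imposes (i) and (ii) on $\pi_1$ alone. In addition, $1+c$ must be integrable near $-\infty$ with respect to the speed measure, and the scale density must tend to $\infty$ there. We call these the single boundary conditions. Under them, reflection at $b$ costs
\begin{equation}\label{one}
\frac{\int_{-\infty}^bc\,e^{-V/\tau}d\nu+\tau q_de^{-V(b)/\tau}}{\int_{-\infty}^be^{-V/\tau}d\nu},
\end{equation}
and this expression attains its minimum $\lambda_d(\tau)$ at a unique boundary \cite[Theorem 4.1]{Al}. The next theorem shows that Theorem \ref{rep} has no counterpart in this setting.

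\begin{theorem}\label{single}
Let $c(x)=x^2$ and $q_d>0$. Let $0<\tau_1<\dots<\tau_n$, let $y_1,\dots,y_n$ be arbitrary positive numbers, and let $\varepsilon>0$. For every sufficiently small constant $\sigma>0$ there is a smooth Lipschitz drift which satisfies the single boundary conditions for all $\tau>0$ and for which
\[
|\lambda_d(\tau_j)-y_j|<\varepsilon,\qquad j=1,\dots,n.
\]
\end{theorem}

\begin{proof}
We may assume that the $y_i$ are distinct. Put $x_i=-\sqrt{y_i}$, and choose $\delta>0$ so that the intervals $G_i=[x_i-\delta,x_i+\delta]$ are disjoint. Extend the leftmost of them to $-\infty$ and the rightmost to $+\infty$. For $N\ge1$ let $V$ be a smooth function such that
\[
V(x)=N\tau_i+(2\tau_n/\tau_i)^{2N}(x-x_i)^2\ \text{ on }G_i,\qquad V\ge4^N\delta^2\ \text{ elsewhere}.
\]
For fixed $\tau$ and $N\to\infty$,
\[
\int_{G_i}e^{-V/\tau}dx\sim\sqrt{\pi\tau}\,(2\tau_n)^{-N}\big(\tau_ie^{-\tau_i/\tau}\big)^N .
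\]
The integral of $(1+x^2)e^{-V/\tau}$ over the points at distance more than $\delta$ from all the $x_i$ decays faster than any exponential in $N$.

Let $\xi_j$ be a random variable with density proportional to $e^{-V/\tau_j}$. The function $u\mapsto ue^{-u/\tau_j}$ has its unique maximum at $u=\tau_j$. Hence $\xi_j\to x_j$ in mean square. Fix $N$ so large that $\mathbb{E}[\xi_j^2]$ and $\mathbb{E}[(\xi_j\wedge0)^2]$ differ from $y_j$ by less than $\varepsilon$ for every $j$.

Put $\mu=-\frac12\sigma^2V'$, so that $V$ is the potential. The conditions at $-\infty$ hold because $V$ is quadratic there. The function $V''$ is bounded, and
\[
\pi_1'(x)=2x-\tfrac12q_d\sigma^2V''(x).
\]
Let $\bar x=\max_ix_i<0$. For small $\sigma$ we have $\pi_1'<0$ on $(-\infty,\bar x]$. On $[\bar x,\infty)$ the function $\pi_1'$ is affine with slope $2$. Thus $\pi_1$ satisfies (i) and (ii).

Letting $b\to\infty$ in \eqref{one} shows that $\lambda_d(\tau_j)\le\mathbb{E}[\xi_j^2]$. On the other hand, for every $b$ the cost \eqref{one} at $\tau_j$ is at least
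\[
\mathbb{E}\big[(\xi_j\wedge0)^2\,\big|\,\xi_j\le b\big]\ge\mathbb{E}\big[(\xi_j\wedge0)^2\big],
\]
since $x\mapsto(x\wedge0)^2$ is nonincreasing. This completes the proof.
\end{proof}

In particular, in the single boundary problem an increase in volatility by one percent can remove an arbitrarily large fraction of the optimal cost.

\section{Conclusions}

We described how proportional changes in volatility can affect the optimal cost in the two boundary problem of \cite{Al}, assuming that $dx/\sigma^2(x)$ has infinite mass on both half-lines. The cost is always an average of the running cost over an expanding interval. For locally Lipschitz costs there is, up to approximation, no other restriction which holds for all drifts and all volatility levels. The convexity assumption in the known comparative statics therefore cannot be dropped, and the extent of the failure is given by an explicit constant.

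Two questions remain open. For a fixed $\sigma$ and a fixed ratio $\hat\tau/\tau=K$, our results give the lower bound $\max(\kappa,1/K)$ on the cost ratio, but we have not determined the best constant. It would also be of interest to find an analogue of Theorem \ref{rep} for discounted costs, where the explicit formula \eqref{C} is not available.

\end{document}
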